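# POISSON APPROXIMATION OF LOCAL EMPIRICAL PROCESSES, UNIFORMLY IN THE WEIGHT AND AT A NEARLY OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

Count $n$ i.i.d. observations in the sets of a countable Vapnik–Chervonenkis class of dimension $v\ge1$, and let $p$ be the supremum of the probabilities of these sets. Consider the event that all counts stay between arbitrarily prescribed boundaries. We prove that replacing the sample by a Poisson process with the same mean measure changes its probability by at most $Cv^3(\log n)^9(p+n^{-1}v\log n)$, where $C$ is absolute. This covers the distribution function of every weighted supremum, with no condition on the weight or on the underlying law. If $np\ge1$, the worst-case error over the boundaries is at least $p/32$, so for fixed $v$ the order is exact up to logarithmic factors. The classical bounds contain the probability of the union of the sets in place of $p$. The proof rests on a second-order anti-concentration inequality, which reduces the class to $O(\log n)$ sets selected from the data.

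*Mathematics Subject Classification (2020):* 60F05, 60E15, 60G55, 62G30.

*Running head:* Weight-free Poisson approximation.

## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. random elements of a measurable space $(S,\mathcal S)$, with law $P$, and write
$$Z_n(A)=\sum_{i=1}^n1_A(X_i),\qquad A\in\mathcal S.\tag{1.1}$$
If $\nu$ is a Poisson$(n)$ variable independent of the $X_i$, then $N_n=Z_\nu$ is a Poisson process with mean measure $nP$. The total variation distance between $Z_n(A)$ and $N_n(A)$ is at most $P(A)$; see Prokhorov (1953), Le Cam (1960) and, for this form, Barbour and Hall (1984). The same holds for the two point processes restricted to $A$; see Reiss (1993). For a countable class $\mathcal A\subset\mathcal S$ this gives
$$d_{TV}\big((Z_n(A))_{A\in\mathcal A},\,(N_n(A))_{A\in\mathcal A}\big)\le P\Big(\bigcup_{A\in\mathcal A}A\Big).\tag{1.2}$$

Bounds of this kind explain why heavily weighted empirical processes have Poisson limits, as found by Mason (1983) for the uniform distribution. Einmahl (1995) developed a general theory of the statistics
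$$\sup_{A\in\mathcal A}|Z_n(A)-nP(A)|/q(A)\tag{1.3}$$
for *local* empirical processes, in which the probability of each set tends to zero. In his Poisson theorem $\mathcal A$ is a Vapnik–Chervonenkis (VC) class and the weight $q$ satisfies an integral test. Moreover, the sets with $q(A)\le u$ have a union with bounded expected count, and a total variation bound is applied to that union. When the expected counts grow, a separate Gaussian theorem takes over.

Locality, however, is a property of the individual sets. In the following two cases each set is small, but (1.2) may give nothing.

(I) $S=\mathbb R^d$, $P$ has a bounded density, and $\mathcal A$ consists of small boxes at all locations. This is the setting of scan statistics and of confidence bands for the naive density estimator.

(II) $S=\mathbb R^d$ with $d$ large, and $\mathcal A$ consists of the marginal tail events $\{x:x_j>t\}$ of probability at most $k/n$. This is the setting of high-dimensional extremes.

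We ask whether the smallness of the individual sets is enough, whatever the weight, and how large the error is. To treat all weights at once, call
$$B=\{z\in\mathbb R^{\mathcal A}:z(A)\in I_A\text{ for all }A\in\mathcal A\}$$
a *band*, where the $I_A$ are arbitrary intervals, bounded or not. Put
$$\rho_n=\sup_{B\text{ a band}}|\mathbb P(Z_n\in B)-\mathbb P(N_n\in B)|,\qquad p=\sup_{A\in\mathcal A}P(A).\tag{1.4}$$
Both $P$ and $\mathcal A$ may depend on $n$. We show that for every countable VC class of dimension $v\ge1$, every $P$, and every $n\ge3$ with $np\ge1$,
$$\frac p{32}\le\rho_n\le Cv^4(\log n)^{10}\,p.\tag{1.5}$$
Thus, for fixed $v$ and up to logarithms, the whole process is as close to Poisson as its worst single count.

The closest earlier results concern finitely many constraints. Zaitsev (1984), in dimension one, and Götze and Zaitsev (2018, 2021), on polyhedra with $m$ faces, bound the error of compound Poisson approximation by $c(m)$ times the largest probability that a summand is nonzero. They allow general, non-identically distributed summands, but in our setting that probability is again the right side of (1.2). Presman (1973) needs no rarity assumption and obtains $c(d)n^{-1/3}$ for distribution functions in $\mathbb R^d$, after centering. Gaussian approximation on rectangles is known at the optimal rate, with logarithmic dependence on the dimension; see Chernozhukov, Chetverikov, Kato and Koike (2026). For integer counts it has an unavoidable error of order $\min(1,(nP(A))^{-1/2})$, so it does not yield (1.5).

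Passing from $n$ to $\nu$ observations moves a count by about $\sqrt p$ standard deviations. Bounds on the boundary of a polytope, such as those of Nazarov (2003), Kane (2014) and O'Donnell, Servedio and Tan (2019), are suited to estimating this first-order effect. To reach the order $p$ we must show that the effect cancels, and this requires control of the places where two faces meet.

Section 2 contains the Poisson approximation and its corollaries. Section 3 presents the reduction to a few sets on which it is based. The proofs of the main results are collected in section 4.

## 2 Approximation with Poisson processes

Throughout, $n\ge3$, and $C,c$ denote positive absolute constants that may change from line to line. We use one of two assumptions.

(A.1) $\mathcal A$ consists of $M\ge1$ sets. We then write $L=\log(nM)$ and $\bar p=p+L/n$.

(A.2) $\mathcal A$ is countable and shatters no set of more than $v$ points, where $v\ge1$.

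We begin with the lower bound against which the theorem should be measured.

**PROPOSITION 2.1.** For every countable class, $\rho_n\ge\frac1{32}\min(p,np^2)$.

**THEOREM 2.1.** Let $P$ be arbitrary. Under (A.1),
$$\rho_n\le CL^3(\log n)^6\Big(p+\frac Ln\Big).\tag{2.1}$$
Under (A.2),
$$\rho_n\le Cv^3(\log n)^9\Big(p+\frac{v\log n}n\Big).\tag{2.2}$$

**COROLLARY 2.1** (cf. Corollary 2.1 in Einmahl (1995)). Assume (A.2). For every $q:\mathcal A\to(0,\infty)$ and every $t\in\mathbb R$,
$$\Big|\mathbb P\Big(\sup_{A\in\mathcal A}\frac{|Z_n(A)-nP(A)|}{q(A)}\le t\Big)-\mathbb P\Big(\sup_{A\in\mathcal A}\frac{|N_n(A)-nP(A)|}{q(A)}\le t\Big)\Big|$$
is at most the right side of (2.2). The same holds for $\sup_A\varphi_A(Z_n(A))$ and $\sup_A\varphi_A(N_n(A))$ whenever the sublevel sets of each $\varphi_A$ are intervals.

**COROLLARY 2.2** (cf. case (I), section 1). Let $P$ have a bounded density $f$ on $\mathbb R^d$. Let $\mathcal A$ consist of all axis-parallel boxes with rational corners and volume at most $a$. Then
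$$\rho_n\le Cd^3(\log n)^9\Big(a\|f\|_\infty+\frac{d\log n}n\Big).$$

**COROLLARY 2.3** (cf. case (II), section 1). Let $P$ be any law on $\mathbb R^d$ and let $k\ge1$. Let $\mathcal A$ consist of the sets $\{x:x_j>t\}$, $1\le j\le d$, $t\in\mathbb Q$, of probability at most $k/n$. Then
$$\rho_n\le C(\log2d)^3(\log n)^9\,\frac{k+(\log2d)\log n}n.$$

PROOF OF COROLLARY 2.1. The set $\{z:\varphi_A(z(A))\le t\text{ for all }A\}$ is a band. $\square$

PROOF OF COROLLARY 2.2. Apply (2.2) with $v=2d$ and $p\le a\|f\|_\infty$. $\square$

PROOF OF COROLLARY 2.3. The class has at most $d(v+1)$ traces on $v$ points. If these points are shattered, then $2^v\le d(v+1)$, whence $v\le2\log_2(2d)$. Now apply (2.2). $\square$

DISCUSSION OF THE RESULTS. Theorem 2.1 makes no distinction between bounded and growing expected counts, and both may occur in one class. Corollary 2.1 includes the critical weight $q=\sqrt P$, ratio statistics and likelihood ratio scans. The statistic need not have a limit law.

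Three examples show what cannot be removed.

- *A term of order $1/n$.* Take $M$ disjoint sets of probability $1/(nM)$ each and require all counts to vanish. The error is $e^{-1}-(1-1/n)^n\sim(2en)^{-1}$, however small $p$ is.
- *A restriction on the class.* Let $P$ be uniform on $[0,1]$ and take all finite unions of rational intervals of total length at most $p$. The largest count equals the sample size, so $\rho_n\ge\mathbb P(\nu>n)\to\frac12$.
- *Some homogeneity of the observations.* Let $X_i=i$ with probability $n^{-1/2}$ and $X_i=0$ otherwise, independently, and take the singletons $\{1\},\dots,\{n\}$. All counts are at most 1. For the Poisson process with the same mean measure, this has probability tending to $e^{-1/2}$.

We do not claim that the powers of $v$ and $\log n$ are the best possible. The theorem compares distributions and does not supply a coupling. If the class also contains large sets, they must first be discarded by a tail condition on the weight, as in Einmahl (1995).

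## 3 Approximation with a few sets

Assume (A.1) and fix a band $B$. Since counts are nonnegative integers, membership in $B$ is equivalent to a list of constraints
$$\xi(z):=\sigma z(A)-b\le0,\qquad A\in\mathcal A,\ \sigma\in\{-1,1\},\ b\in\mathbb Z,\tag{3.1}$$
with at most one constraint for each pair $(A,\sigma)$. Fix an ordering of this list. The word "first" always refers to this ordering.

Put $\lambda_0=10^7L$. For each sign separately, divide the constraints into *groups*. The *light* group consists of those with $nP(A)<\lambda_0$. For $\lambda=(1.1)^j\lambda_0$, $j\ge0$, the *heavy group of scale $\lambda$* consists of those with
$$\lambda\le nP(A)<1.1\lambda.\tag{3.2}$$
At most $25\log n$ groups are nonempty.

Let $1\le r\le n/2$ be an integer. After $n-r$ observations, the conditional expectation of $Z_n$ is $Z_{n-r}+rP$. From each nonempty group select the first constraint that maximizes $\xi(Z_{n-r}+rP)$. Let $\hat B_r\supset B$ be the random band defined by the selected constraints alone.

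**THEOREM 3.1.** Assume (A.1) and $p\le\frac14$. For all integers $1\le r\le n/2$ and $n\le m\le n+\frac1{11}\min(r,\sqrt{r/p})$,
$$\mathbb P(Z_m\in\hat B_r\setminus B)\le C\,\frac rn\,L^3\log n.\tag{3.3}$$

Write $g(m)=\mathbb P(Z_m\in B)$ and $\Delta g(m)=g(m+1)-g(m)$.

**THEOREM 3.2.** Assume (A.1) and $\bar p\le c(\log n)^{-2}$, with $c$ sufficiently small. Then, for every band,
$$|\Delta g(n)|\le C\bar p,\qquad|\Delta^2g(n)|\le CL^3(\log n)^6\,\frac{\bar p}n.\tag{3.4}$$

**COROLLARY 3.1.** Make the assumptions of Theorem 3.2, with a smaller absolute $c$. Let $\nu'$ be any random sample size with mean $n$, independent of the $X_i$. Then, for every band,
$$|\mathbb P(Z_{\nu'}\in B)-\mathbb P(Z_n\in B)|\le CL^3(\log n)^6\,\bar p\,\frac{\operatorname{Var}\nu'}n.\tag{3.5}$$

PROOF OF COROLLARY 3.1. Put $R(j)=g(j)-g(n)-(j-n)\Delta g(n)$. For $n/2\le j\le2n$,
$$|R(j)|\le(j-n)^2\max_{n/2\le m\le2n}|\Delta^2g(m)|.$$
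We bound the maximum by Theorem 3.2 with $m$ in place of $n$, which changes $L$, $\bar p$ and $\log n$ by bounded factors. For all other $j$, since $\bar p\ge1/n$,
$$|R(j)|\le1+C\bar p|j-n|\le C\bar p(j-n)^2/n.$$
The left side of (3.5) equals $|\mathbb ER(\nu')|$. $\square$

DISCUSSION OF THE RESULTS. The essential feature of (3.3) is that it is linear in $r/n$. The last $r$ observations move each count by about $\sqrt{r/n}$ standard deviations. The selection fails only if a second face is also within reach, and this has a probability of the order of the square, up to logarithms.

For $O(\log n)$ fixed sets the union is small, so the probability of $\hat B_r$ is a smooth function of the sample size. Hence $g$ is well approximated by smooth functions at every scale. We deduce (3.4) by the dyadic argument from Bernstein's inverse theorem of approximation theory; see DeVore and Lorentz (1993).

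## 4 Proofs of the main results

PROOF OF PROPOSITION 2.1. Let $A\in\mathcal A$ and $u=P(A)$. By Barbour and Hall (1984), the total variation distance between Binomial$(n,u)$ and Poisson$(nu)$ is at least $\frac1{32}\min(u,nu^2)$. The ratio of the two mass functions is log-concave, so this distance is attained on an interval. That interval defines a band. Take the supremum over $A$. $\square$

We assume (A.1) until the proof of Theorem 2.1. We need Bernstein's inequality in the following form; see Boucheron, Lugosi and Massart (2013).

**FACT 4.1.** If $V$ is binomial and $t>0$, then $\mathbb P(|V-\mathbb EV|>\sqrt{2t\,\mathbb EV}+t)\le2e^{-t}$.

Until the proof of Theorem 3.1, suppose that $p\le\frac14$ and fix a heavy group, with sign $\sigma$ and scale $\lambda$. We identify its constraints with their sets and write $\xi_A$ for the function in (3.1). Put
$$\mu=nP,\qquad K=\lfloor\sqrt{\lambda/L}\rfloor\ge3000.$$

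Let $n/2\le k\le2n$. For $x\in S^k$, let $x(D)$ be the number of coordinates of $x$ that lie in $D$. Call $D$ *simple* if it belongs to the algebra generated by three sets of the group. There are at most $256M^3$ simple sets, and each of them, or its complement, has $\mu$-measure at most $3.3\lambda$. Call $x$ *regular* if
$$|x(D)-kP(D)|\le22\sqrt{\lambda L}\quad\text{for all simple }D.$$
By Fact 4.1 with $t=10L$,
$$P^k(x\text{ is not regular})\le Cn^{-10}.\tag{4.1}$$

Let $E,F$ be disjoint simple sets, each of $\mu$-measure at least $\lambda/5$. The *move* $E\to F$ picks uniformly one of the coordinates lying in $E$ and replaces it by an independent draw from $P(\cdot\mid F)$. Denote its kernel by $\mathsf K_{E\to F}$, taken to be zero if $x(E)=0$. Its *reverse* is the move $F\to E$. Any $x'$ obtained from a regular $x$ by at most $62K$ moves satisfies
$$|x'(D)-kP(D)|\le84\lambda/K\quad\text{for all simple }D.\tag{4.2}$$

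**LEMMA 4.1.** Fix a sequence of $j\le62K$ moves. Consider the law of the path $(x^0,\dots,x^j)$ obtained by applying them to $x^0\sim P^k$, restricted to regular $x^0$. It is at most $C$ times the law obtained by drawing $x^j\sim P^k$ and applying the reverse moves in reverse order.

PROOF. We have
$$P^k(dx)\,\frac{x(E)}{P(E)}\,\mathsf K_{E\to F}(x,dx')=P^k(dx')\,\frac{x'(F)}{P(F)}\,\mathsf K_{F\to E}(x',dx).$$
Indeed, both sides are the sum over $i\le k$ of the law under which $x$ and $x'$ share i.i.d. coordinates apart from the $i$th, while $x_i\sim P(\cdot\mid E)$ and $x_i'\sim P(\cdot\mid F)$ independently.

Along a path with regular $x^0$, (4.2) shows that $x(E)/(kP(E))$ and $x'(F)/(kP(F))$ are within $840/K<1/3$ of 1. The density of the first path law with respect to the second is therefore at most $(1+C/K)^{62K}\le C$. $\square$

To treat both signs together, define a *push* with inner set $I$ and outer set $O$ to be the move $O\to I$ if $\sigma=1$, and the move $I\to O$ if $\sigma=-1$. It exchanges an inner point $y\in I$ and an outer point $y_0\in O$. For either sign it changes each $\xi_A$ by
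$$1_A(y)-1_A(y_0)\le1.\tag{4.3}$$
Consequently, *if $I\subset A$ and $O\cap A=\emptyset$, and $A$ is the first maximizer of $\xi$ in some subfamily, then it remains so after the push.* Moving outward from a face without losing its identity is the idea of Nazarov (2003).

The next result is the second-order anti-concentration inequality. We need two pushes, and the second face can spoil the identity of the first. We therefore identify the first face through soft-max weights, a device familiar from Chernozhukov, Chetverikov and Kato (2013).

Call two sets of the group *far apart* if $\mu(A\cap A')<\lambda/2$. Let $F_t$ be the set of configurations $x$ for which $\max_A\xi_A(x)\le t$ and two sets that are far apart both satisfy $\xi(x)\ge-t$.

**PROPOSITION 4.1.** For $t\ge L$ and $n/2\le k\le2n$,
$$P^k(F_t)\le Ct^2L/\lambda.$$

PROOF. Put $\beta=1/20$ and define
$$w_A=\frac32-\frac{\mu(A)}{2\lambda}\in(0.95,1],\qquad G(A\mid x)=\frac{\exp(\beta w_A\xi_A(x))}{\sum_{A'}\exp(\beta w_{A'}\xi_{A'}(x))}.$$
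For $A_1$ in the group, let $\mathcal C(A_1)$ consist of the sets $A$ of the group with $\mu(A\setminus A_1)\ge\lambda/5$. When this family is nonempty, let $J(A_1,x)$ be its first maximizer of $\xi_A(x)$.

Let $x\in F_t$. Two sets that are far apart have a union of $\mu$-measure greater than $1.5\lambda$, so one of them belongs to $\mathcal C(A_1)$. Hence $|\xi_{J(A_1,x)}(x)|\le t$ for every $A_1$. Also, the total $G$-weight of the sets with $\xi_A(x)<-50t$ is at most $M\exp(-46.5\beta t)\le\frac12$. It follows that
$$P^k(x\in F_t,\ x\text{ regular})\le2\sum_{-50t\le s_1\le t}\ \sum_{|s_2|\le t}\Sigma(s_1,s_2),\tag{4.4}$$
where $s_1,s_2$ are integers,
$$\Sigma(s_1,s_2)=\sum_{A_1}\sum_{A_2\in\mathcal C(A_1)}\int_{H(A_1,A_2)}G(A_1\mid x)\,P^k(dx),$$
and
$$H(A_1,A_2)=\{x\text{ regular}:\xi_{A_1}(x)=s_1,\ J(A_1,x)=A_2,\ \xi_{A_2}(x)=s_2\}.$$
By (4.1) and (4.4), it suffices to prove that $\Sigma(s_1,s_2)\le C/K^2$.

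Fix $A_1,A_2$, integers $1\le j_2\le K$ and $60K<j_1\le61K$, and $x\in H(A_1,A_2)$. First apply $j_2$ pushes with inner set $A_2\setminus A_1$ and outer set $(A_1\cup A_2)^c$, obtaining $x'$. Then apply $j_1$ pushes with inner set $A_1$ and outer set $A_1^c$, obtaining $x''$. By (4.3),
$$J(A_1,x')=A_2,\qquad\xi_{A_2}(x')=s_2+j_2,\qquad\xi_{A_1}(x'')=s_1+j_1.\tag{4.5}$$
We claim that
$$\mathbb E[G(A_1\mid x'')\mid x]\ge c\,G(A_1\mid x).\tag{4.6}$$

To prove this, fix $A$ in the group and put
$$h=w_A1_A-w_{A_1}1_{A_1},\qquad a=\mu(A\setminus A_1)/\lambda,\qquad a'=\mu(A_1\setminus A)/\lambda.$$
Each push changes $w_A\xi_A-w_{A_1}\xi_{A_1}$ by $h(y)-h(y_0)$. This is at most $h(y)$, because $y_0\notin A_1$.

We have $w_A-w_{A_1}=(a'-a)/2$ and $|a-a'|\le0.1$. Moreover, $u:=\mu(A\cap A_1)/\lambda$ lies in $[1-a',1.1]$. Therefore
$$\frac1\lambda\int_{A_1}h\,d\mu=\frac{u(a'-a)}2-w_{A_1}a'\le-0.2(a+a').$$
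Indeed, the middle expression is at most $-0.4a'$ if $a\le a'$, and at most $-0.5a-0.4a'$ if $a>a'$. Also $|h|\le1$ and $\lambda^{-1}\int_{A_1}|h|\,d\mu\le2(a+a')$. Using $e^{\beta h}\le1+\beta h+\beta^2|h|$, we get
$$\int e^{\beta h}\,dP(\cdot\mid A_1)\le1-\frac{a+a'}{220}.\tag{4.7}$$
On $A_2\setminus A_1$ we have $h\le1_A$, and $P(A\mid A_2\setminus A_1)\le5a$. Hence
$$\int e^{\beta h}\,dP(\cdot\mid A_2\setminus A_1)\le1+5a(e^\beta-1)\le1+0.26a.\tag{4.8}$$

If $\sigma=1$, the conditional law of the inner point given the past is $P(\cdot\mid I)$. If $\sigma=-1$, the inner point is uniform among the current coordinates in $I$. By (4.2), its conditional law then differs from $P(\cdot\mid I)$ by at most $C/K$ on each atom of the algebra generated by $A,A_1,A_2$. In both cases, (4.7) and (4.8) bound the conditional expectation of $e^{\beta h(y)}$, up to a factor $1+C/K$.

Since $j_1\ge60j_2$ and $60/220>0.26$, the expected value of $\exp(\beta(w_A\xi_A-w_{A_1}\xi_{A_1}))$ increases by at most a factor $(1+C/K)^{62K}\le C$ from $x$ to $x''$. Summing over $A$ gives
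$$\mathbb E[1/G(A_1\mid x'')\mid x]\le C/G(A_1\mid x).$$
Jensen's inequality now yields (4.6).

Let $\mathsf R_{A_1}$ be the kernel of the reverse of the second kind of push. It does not depend on $A_2$. By (4.6), (4.5) and Lemma 4.1,
$$\begin{aligned}\int_{H(A_1,A_2)}G(A_1\mid x)\,P^k(dx)\le C\int&G(A_1\mid x'')\,1\{\xi_{A_1}(x'')=s_1+j_1\}\\&\times\mathsf R_{A_1}^{j_1}\big(x'',\{J(A_1,\cdot)=A_2,\ \xi_{A_2}=s_2+j_2\}\big)\,P^k(dx'').\end{aligned}$$
Sum first over $A_2$ and $j_2$. The events inside the kernel are disjoint, so the kernel terms add up to at most 1. Next sum over $j_1$, for which the indicators are disjoint. Finally sum over $A_1$, using $\sum_{A_1}G(A_1\mid x'')=1$. The result is $K^2\Sigma(s_1,s_2)\le C$. $\square$

Now let $r,m$ be as in Theorem 3.1, and write
$$T=Z_{n-r},\qquad Y=Z_m-T,\qquad r'=m-n+r\in[r,2r].$$
Let $\hat A$ be the selected set of the group and let $A^*$ be the first maximizer of $\xi_A(Z_m)$. Put
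$$\Gamma=\xi_{A^*}(Z_m)-\xi_{\hat A}(Z_m)\ge0.$$

**LEMMA 4.2.** $\mathbb E\Gamma\le C(r/n)\sqrt{\lambda L}$.

PROOF. For $u\in\{r,r'\}$ put $k=n-r+u$ and
$$D_u=\mathbb E\max_A\xi_A(Z_k)-\mathbb E\max_A\xi_A(T+uP).$$
The first maximizer $A_k$ of $\xi_A(Z_k)$ is a symmetric function of $X_1,\dots,X_k$. By exchangeability and (4.1),
$$D_u\le\sigma\,\mathbb E(Z_k-T-uP)(A_k)=\frac uk\,\sigma\,\mathbb E(Z_k-kP)(A_k)\le C\frac rn\sqrt{\lambda L}.\tag{4.9}$$

Let $\tilde A$ be the first maximizer of $\xi_A(T+r'P)$. Put
$$\theta=P(\hat A\triangle\tilde A)\le2p,\qquad\delta=\xi_{\hat A}(T+rP)-\xi_{\tilde A}(T+rP)\ge0.$$
Since $\hat A$ is determined by $T$,
$$\mathbb E\Gamma=D_{r'}+\mathbb E[\xi_{\tilde A}(T+r'P)-\xi_{\hat A}(T+r'P)]\le D_{r'}+\mathbb E[(m-n)\theta-\delta].\tag{4.10}$$

To bound the last term, let
$$W=\sigma\big[(Z_n-T-rP)(\tilde A)-(Z_n-T-rP)(\hat A)\big].$$
Given $T$, this is a sum of $r$ i.i.d. centered variables bounded by 2. Its conditional variance $s^2$ is at least $r\theta(1-\theta)\ge r\theta/2$, and its conditional fourth moment is at most $3s^4+4s^2$. Hölder's inequality gives
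$$\mathbb E[W^+\mid T]=\frac12\mathbb E[|W|\mid T]\ge\frac{\min(s,s^2)}{2\sqrt7}\ge\frac\theta{11}\min\big(r,\sqrt{r/p}\big)\ge(m-n)\theta.$$
Moreover,
$$W^+-\delta\le(W-\delta)^+\le\max_A\xi_A(Z_n)-\xi_{\hat A}(Z_n),$$
and the right side has expectation $D_r$. Thus (4.10) is at most $D_{r'}+D_r$, and (4.9) finishes the proof. $\square$

PROOF OF THEOREM 3.1. For each group, define $\hat A$ and $A^*$ as above, and let
$$\mathcal E=\{\xi_{\hat A}(Z_m)\le0<\xi_{A^*}(Z_m)\}.$$
If $Z_m\in\hat B_r\setminus B$, then $\mathcal E$ occurs for some group. It is therefore enough to show, for each group, that
$$\mathbb P(\mathcal E)\le C(r/n)L^3.\tag{4.11}$$

We record one observation first. If $rP(A)<1$ throughout the group, then $\hat A$ also maximizes the integers $\xi_A(T)$. Since further observations can only increase counts, it follows in this case that
$$\mathcal E\subset\{Y(A^*)\ge1\}\ \text{ if }\sigma=1,\qquad\mathcal E\subset\{Y(\hat A)\ge1\}\ \text{ if }\sigma=-1.\tag{4.12}$$
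Given the unordered sample $Z_m$, the first event on the right has probability at most $r'Z_m(A^*)/m$. Given $T$, the second has probability at most $r'P(\hat A)$.

Consider a light group. If $r\lambda_0\ge n$, then (4.11) is trivial. Otherwise (4.12) applies. Fact 4.1 gives $\mathbb E\max_AZ_m(A)\le CL$, and so $\mathbb P(\mathcal E)\le C(r/n)L$.

Now consider a heavy group. By (4.1), we may disregard the event that the first $n-r$ or the first $m$ observations are not regular. On $\mathcal E$ we have $1\le\xi_{A^*}(Z_m)\le\Gamma$. We distinguish two cases.

*Case 1: $\hat A$ and $A^*$ are not far apart.* Fix $A_1,A_2$ with $\mu(A_1\cap A_2)\ge\lambda/2$ and an integer $\gamma\ge1$. Put
$$E_s=\{\hat A=A_1,\ A^*=A_2,\ \Gamma=\gamma,\ \xi_{A^*}(Z_m)=s\}.$$
Keep the last $r'$ observations fixed. To the first $n-r$, apply a push with inner set $A_1\cap A_2$ and outer set $(A_1\cup A_2)^c$. By (4.3), this preserves both first maximizers and their gap, so it maps $E_s$ into $E_{s+1}$. Lemma 4.1 gives
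$$\mathbb P(E_s,\ T\text{ regular})\le C\,\mathbb P(E_{s+j}),\qquad1\le j\le K.$$
Averaging over $j$, we obtain
$$\mathbb P(E_s,\ T\text{ regular})\le\frac CK\,\mathbb P(\hat A=A_1,\ A^*=A_2,\ \Gamma=\gamma).$$
Sum over $1\le s\le\gamma$, and then over $\gamma,A_1,A_2$. By Lemma 4.2, this case contributes at most $C\,\mathbb E\Gamma/K\le C(r/n)L$.

*Case 2: $\hat A$ and $A^*$ are far apart.* Note that $(r'-r)P(A)\le\sqrt{rP(A)}$. By Fact 4.1, outside an event of probability $Cn^{-9}$,
$$|Y(A)-rP(A)|\le\tau:=C\big(\sqrt{r\lambda L/n}+L\big)$$
for all sets of the group. Then $\Gamma\le2\tau$, and so $\mathcal E$ implies $Z_m\in F_{2\tau}$.

If $r\lambda\ge n/2$, Proposition 4.1 bounds the probability of this event by
$$C\Big(\frac rnL^2+\frac{L^3}\lambda\Big)\le C\frac rnL^3.$$

If $r\lambda<n/2$, then $\tau\le CL$ and $rP(A)<1$ throughout the group. Now $\mathcal E$ implies that both $Z_m$ and $T$ lie in $F_{3\tau+1}$, and (4.12) applies. Condition on $Z_m$ if $\sigma=1$, and on $T$ if $\sigma=-1$. Using regularity, the conditional probability of the relevant event in (4.12) is at most $Cr\lambda/n$. Proposition 4.1 then gives the bound
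$$C\,\frac{r\lambda}n\cdot\frac{L^3}\lambda=C\frac rnL^3.$$
This proves (4.11). $\square$

For Theorem 3.2 we need bounds on high-order differences. The first is an adaptation of the switching lemma of Håstad (1986), with the encoding argument of Razborov (1995).

**LEMMA 4.3.** For $n\le m\le2n$ and $1\le k\le\min(n,\log n+3)$,
$$|\Delta^kg(m)|\le(Ck\bar p)^k.$$

PROOF. Write $y_i=X_{m+i}$, and for $\omega\in\{0,1\}^k$ put $z_\omega=Z_m+\sum_i\omega_i\delta_{y_i}$. Then
$$\Delta^kg(m)=\mathbb E\sum_\omega(-1)^{k-|\omega|}1_B(z_\omega).\tag{4.13}$$

Given the observations, compute $\omega\mapsto1_B(z_\omega)$ by the following decision tree. At a partial assignment of $\omega$, find the first constraint that is violated by some completion. If there is none, output 1. If the set of this constraint contains no $y_i$ with $\omega_i$ unassigned, output 0. Otherwise query all such $\omega_i$ and repeat.

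A leaf with an unqueried coordinate contributes zero to the sum in (4.13). Hence that sum vanishes unless some path queries all $k$ coordinates, and its absolute value is always at most $2^k$.

Such a path determines an ordered partition $I_1,\dots,I_l$ of $\{1,\dots,k\}$ into the successive batches of queries, and a vector $\omega$ of answers. It also determines a vector $\omega^*$: on $I_j$, put $\omega_i^*=1$ if the $j$th constraint used has sign $+1$, and $\omega_i^*=0$ otherwise. There are at most $(4k)^k$ possible triples $((I_j),\omega,\omega^*)$. Fix one of them, and put
$$z^j=Z_m+\sum_{i\in I_1\cup\dots\cup I_{j-1}}\omega_i\delta_{y_i}+\sum_{i\in I_j\cup\dots\cup I_l}\omega_i^*\delta_{y_i}.$$
If the path has this triple, the $j$th constraint used is exactly the first constraint violated by $z^j$. Indeed, it is violated by $z^j$, whereas no earlier constraint is violated by any completion. Moreover, its set contains $y_i$ for every $i\in I_j$.

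Condition on the unordered sample $z^1$, and reveal the $y_i$ batch by batch. Before $I_j$ is revealed, $z^j$ is known, and so is its first violated constraint. If $\omega_i^*=0$, then $y_i$ is a fresh draw from $P$. If $\omega_i^*=1$, it is uniform among at least $m$ unrevealed points of $z^1$. In either case it falls in the required set with conditional probability at most $p+\max_Az^1(A)/m$. With $V=\max_AZ_{m+k}(A)$, we conclude that
$$|\Delta^kg(m)|\le(8k)^k\,\mathbb E(p+V/m)^k.$$
Since $\mathbb Ee^V\le Me^{6np}$, we have $(\mathbb EV^k)^{1/k}\le\log M+6np+k\le Cn\bar p$. $\square$

Write $g_r(m)=\mathbb P(Z_m\in\hat B_r)$.

**LEMMA 4.4.** If $25p\log n\le\frac12$, $\log n\le k\le r\le n/2$ and $m\ge n$, then
$$|\Delta^kg_r(m)|\le\big(Ck\sqrt{p/r}\big)^k.$$

PROOF. Condition on the first $n-r$ observations. Let $U$ be the union of the selected sets and put $u=P(U)\le25p\log n$. We may assume $u>0$.

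Only the new observations that fall in $U$ matter. The conditional probability of $Z_m\in\hat B_r$ is therefore $\mathbb E\chi(V_l)$, where $l=m-n+r$, $V_l$ is Binomial$(l,u)$, and $0\le\chi\le1$ does not depend on $l$. Its $k$th difference in $l$ equals $u^k\,\mathbb E\Delta^k\chi(V_l)$.

The law of $V_l$ has the Binomial$(\lfloor l/k\rfloor,u)$ mass function $b$ as a convolution factor $k$ times. By unimodality and the standard bound on the largest binomial probability,
$$\sum_{j\in\mathbb Z}|\Delta b(j)|=2\max_jb(j)\le C\sqrt{k/(ru)}.$$
Summation by parts, with one difference on each factor, gives the bound $(C\sqrt{ku/r})^k$. Finally, $u\le25pk$. $\square$

The last ingredient is Markov's inequality (see DeVore and Lorentz (1993)), which we use on a grid as in Ehlich and Zeller (1964).

**FACT 4.2.** A polynomial $Q$ of degree at most $k$ satisfies $\|Q'\|\le2k^2\|Q\|/W$, where $\|\cdot\|$ is the supremum norm on $[0,W]$.

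**LEMMA 4.5.** Let $k\ge3$ and $W\ge2k^2$ be integers. Suppose that $|h|\le\varepsilon$ on $\{0,\dots,W\}$ and $\binom Wk|\Delta^kh|\le\varepsilon$ on $\{0,\dots,W-k\}$. Then
$$|\Delta^2h(0)|\le16k^4\varepsilon/W^2.$$

PROOF. Let $Q(t)=\sum_{i<k}\binom ti\Delta^ih(0)$. Newton's formula gives
$$|h(j)-Q(j)|\le\binom jk\max|\Delta^kh|\le\varepsilon,\qquad j=0,\dots,W.$$
Every point of $[0,W]$ is within $\frac12$ of an integer. Thus Fact 4.2 gives $\|Q\|\le2\varepsilon+\frac12\|Q\|$, that is, $\|Q\|\le4\varepsilon$. Now $|\Delta^2h(0)|=|\Delta^2Q(0)|\le\|Q''\|$. Apply Fact 4.2 twice. $\square$

PROOF OF THEOREM 3.2. The first inequality is Lemma 4.3 with $k=1$.

For the second, note that a small $c$ forces $n$ to be large. Put $k=\lceil\log n\rceil+2$ and $r_0=\lceil1/\bar p\rceil$, so that $k\le r_0\le n/2$. Let $r_i=2^ir_0$ for $0\le i\le I$, where $n/4<r_I\le n/2$. Decompose
$$g=(g-g_{r_0})+\sum_{i=0}^{I-1}(g_{r_i}-g_{r_{i+1}})+g_{r_I}.\tag{4.14}$$
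Associate with these terms the values $r=r_0$, $r=r_i$ and $r=r_I$, respectively. For each term $h$, put
$$W=\lfloor c_1\sqrt{r/\bar p}\rfloor,$$
where $c_1\le1/11$ is an absolute constant to be chosen.

Since $r\ge1/\bar p$, we have $\sqrt{r/\bar p}\le\min(r,\sqrt{r/p})$. Theorem 3.1 therefore gives
$$|h(m)|\le\varepsilon:=C(r/n)L^3\log n,\qquad n\le m\le n+W.$$
For the last term of (4.14) this bound is trivial, because $r_I>n/4$. We may assume $\varepsilon\ge1/n$.

Lemmas 4.3 and 4.4, together with $\bar p\le\sqrt{2\bar p/r_0}$, show that $|\Delta^kh|\le(Ck\sqrt{\bar p/r})^k$ on the same range. Hence, for $c_1$ sufficiently small,
$$\binom Wk|\Delta^kh|\le(eCc_1)^k\le e^{-k}\le\varepsilon.$$
With $c_1$ fixed, choose $c$ so small that $W\ge c_1/\bar p-1\ge2k^2$. Lemma 4.5, applied to $h(n+\cdot)$, now yields
$$|\Delta^2h(n)|\le Ck^4\cdot\frac rnL^3\log n\cdot\frac{\bar p}r\le CL^3(\log n)^5\,\frac{\bar p}n.$$
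There are at most $C\log n$ terms in (4.14), so (3.4) follows. $\square$

To pass to infinite classes we use the following standard facts; see Devroye and Lugosi (2001).

**FACT 4.3.** Under (A.2), the class has at most $(k+1)^v$ traces on $k$ points. If $Q$ is the empirical measure of $k$ independent observations from $P$, then
$$\mathbb E\sup_{A\in\mathcal A}|Q(A)-P(A)|\le C\sqrt{v\log(k+1)/k}.$$

PROOF OF THEOREM 2.1. Assume (A.1). If $\bar p>c(\log n)^{-2}$, then (2.1) is trivial. Otherwise it is Corollary 3.1 with $\nu'=\nu$.

Now assume (A.2). Let $Q$ be the empirical measure of an auxiliary sample of size $n^3$ from $P$. Draw $j$ observations from $Q$ by choosing indices uniformly with replacement. Given that no index is repeated, and averaging over the auxiliary sample, they are i.i.d. with law $P$. An index is repeated with probability at most $j(j-1)/(2n^3)$. Since $\mathbb E\nu(\nu-1)=n^2$, it follows that, for each band $B$,
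$$|\mathbb P(Z_n\in B)-\mathbb P(N_n\in B)|\le\frac1n+\mathbb E\big|\mathbb P_Q(Z_n\in B)-\mathbb P_Q(N_n\in B)\big|,$$
where $\mathbb P_Q$ refers to sampling from $Q$.

Under $Q$, sets with the same trace on the auxiliary sample have the same count, so their intervals can be intersected. Thus $B$ is a band for at most $(n^3+1)^v$ sets, and (2.1) applies with $L\le5v\log n$. By Fact 4.3,
$$\mathbb E\sup_AQ(A)\le p+Cv(\log n)/n.$$
Taking expectations in (2.1) proves (2.2). $\square$
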